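\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Asymptotic Normality for Covariance Regression\\ with High-Dimensional Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Zou and Zhao estimate a coefficient in high-dimensional covariance regression by selecting predictors on part of the sample, refitting on the rest, and averaging over random splits. Their main theorem says that this average is asymptotically normal with the variance of the full-sample oracle estimator. We give a short proof. Convexity and Bernstein's inequality show that each refit is close to a linear statistic, and these statistics average to a sum of independent terms. The argument needs no general theory of M-estimation, no subsampling limit theorem and no assumed bound on the refits. It covers the whole range of model sizes allowed in the original proof, and the number of observations per subject need not grow. The original statement leaves its growth conditions implicit. We make them explicit and show by example that it is false without conditions of this kind.
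\end{abstract}

\section{Introduction}

This paper concerns inference in a regression whose outcome is a covariance matrix. For subject $i=1,\dots,n$, one observes a predictor $\bx_i\in\mathbb{R}^q$ with first entry $1$, and vectors $\by_{i1},\dots,\by_{iT_i}\in\mathbb{R}^p$. Given $\bx_i$ and $\bSigma_i$, these vectors are independent $\mathcal{N}(0,\bSigma_i)$. Subjects are independent, the $\bx_i$ are identically distributed, and the $T_i$ are nonrandom with sum $M_n$. The model of \citet{zhao2021} is
\begin{equation}\label{model}
\log(\bgamma^\top\bSigma_i\bgamma)=\bx_i^\top\bbeta^*.
\end{equation}
Here $\bbeta^*$ is sparse and $q$ may be much larger than $n$.

For known $\bgamma$, the main theorem of \citet[Theorem~5]{he2024} gives a normal limit for the multi-splitting estimator of $\beta_j^*$. Their confidence intervals rest on it. The proof follows \citet{fei2021}. It first treats one split by the M-estimation theory of \citet{heshao2000}. It then introduces oracle estimators on the full sample and on each subsample, and compares them through a conditional limit law for subsamples. A block inversion of the information matrix links these to the actual refits. Splits on which screening fails are handled by a boundedness lemma that is stated without proof.

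Related estimators have been studied for linear models by \citet{fei2019} and \citet{wang2020}. \citet{vazquez2023} treat canonical generalized linear models with sub-Gaussian design, a bounded linear predictor, and sparsity $s$ satisfying $s^{3/2}\log s=o(\sqrt n)$. \citet{fava2025} proves a central limit theorem for split-sample Z-estimators by empirical process methods. The idea of linearizing before averaging is present in this literature, and the mean-square calculation for inclusion frequencies used below appears in \citet{fava2025}. Locating a convex minimizer from information at a nearby point is also a standard device \citep{hjort1993,kuchibhotla2018}.

Our proof combines these ideas in two steps.
\begin{enumerate}
\item \textbf{One split.} We evaluate the gradient of the loss at the linear approximation to the refit. It is of second order, so the refit is nearby.
\item \textbf{Many splits.} We bound the approximation error in $L^1$. Such a bound survives averaging, whatever the dependence between splits.
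\end{enumerate}
This has three consequences.
\begin{itemize}
\item \textbf{Fewer tools.} The outside inputs are two standard tail inequalities and Lyapunov's central limit theorem. None of the intermediate results of the original proof is used.
\item \textbf{The full dimension range.} Selected models may have size $n^{c_1}$ for any $c_1<1/2$. The requirement $\min_iT_i\to\infty$ is dropped.
\item \textbf{Explicit conditions.} The effect of failed splits is bounded directly, and the growth conditions are stated in the theorem.
\end{itemize}

Section~\ref{sec:est} treats a single refit. Section~\ref{sec:inf} states the main theorem and compares its hypotheses with the original ones. Section~\ref{sec:disc} is a brief discussion. Appendix~\ref{app:proof} contains the whole proof. Appendix~\ref{app:ex} contains counterexamples, which the proof does not use.

\section{Estimation}\label{sec:est}

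\subsection{Method}

Put $z_i=\sum_t(\bgamma^\top\by_{it})^2$ and $w_i=z_i\exp(-\bx_i^\top\bbeta^*)/T_i$. By \eqref{model}, $T_iw_i$ is $\chi^2_{T_i}$ and independent of $\bx_i$. Hence $\epsilon_i=w_i-1$ has mean $0$ and variance $2/T_i$.

Let $S$ consist of the intercept and the support of $\bbeta^*$. Fix an index $j$ and write $S_{+j}=S\cup\{j\}$. A split is a uniformly random set $D\subset\{1,\dots,n\}$ of size $\rho n$, independent of the data, with $\rho$ bounded away from zero. Any selection procedure, possibly randomized, is applied to the subjects outside $D$ and returns a set $\hat S$. As in \citet{fei2021}, the intercept is always retained. With $A=\hat S\cup\{j\}$, the maximum likelihood refit $\tilde\bbeta_A$ minimizes
\begin{equation}\label{loss}
\sum_{i\in D}a_i\left\{\bx_{iA}^\top\bbeta+w_i\exp(\bx_i^\top\bbeta^*-\bx_{iA}^\top\bbeta)\right\},
\qquad a_i=\frac{T_i}{\rho M_n}.
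\end{equation}
Ties may be broken in any measurable way. The entry for predictor $j$ is denoted by $\tilde\beta_j$.

\subsection{Asymptotic properties}

Let $N=M_n/\max_iT_i$ be the effective number of subjects. It equals $n$ when the $T_i$ are equal. The first two conditions below are those of \citet{he2024}.
\begin{itemize}
\item[(A1)] (Bounded predictors) $\|\bx_i\|_\infty\le C_0$.
\item[(A2)] (Bounded eigenvalues) The eigenvalues of $\Omega=\E(\bx_i\bx_i^\top)$ lie in a fixed interval $[c_{\min},c_{\max}]\subset(0,\infty)$.
\item[(C1)] (Model size) $|\hat S|<d$, where $d^2/N=O(n^{-5\kappa})$ for some constant $\kappa>0$.
\end{itemize}
Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $\|\cdot\|$ is the Euclidean or operator norm. Let $\Lambda=\Lambda_n\ge1$ be any almost sure bound on $|\bx_i^\top\bbeta^*|$. The value $1+C_0\|\bbeta^*\|_1$ is always available. Define
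\[
\psi_A(\bx)=(\Omega_A^{-1}\bx_A)_j,\qquad L(A)=\sum_{i\in D}a_i\epsilon_i\psi_A(\bx_i),
\]
where $\Omega_A$ is the principal submatrix of $\Omega$ indexed by $A$.

\begin{prop}\label{prop:single}
Assume (A1), (A2) and (C1). For large $n$ there is an event $\mathcal{G}$, with $\Prob(\mathcal{G}^c)\le\exp(-cn^\kappa)$, on which the following hold.
\begin{enumerate}
\item[(1)] If $S\subseteq\hat S$, then $\sqrt{M_n}\,|\tilde\beta_j-\beta_j^*-L(A)|\le Cn^{-\kappa/2}$ and $|\tilde\beta_j-\beta_j^*|\le1$.
\item[(2)] Whether or not $S\subseteq\hat S$, we have $|\tilde\beta_j-\beta_j^*|\le C\Lambda\sqrt d$.
\end{enumerate}
\end{prop}

\section{Inference}\label{sec:inf}

\subsection{Method}

Draw independent splits $D_1,\dots,D_B$, with selected sets $\hat S^b$ and refits $\tilde\beta_j^b$. The multi-splitting estimator is
\[
\hat\beta_j=\frac1B\sum_{b=1}^B\tilde\beta_j^b .
\]
The algorithm of \citet{he2024} uses unrestricted refits, whereas their proof treats all refits as bounded by a constant. To cover both readings, we let each $\tilde\beta_j^b$ be truncated to $[-R,R]$, where $|\beta_j^*|+1\le R\le\infty$. The choice $R=\infty$ is exactly their estimator. So is a finite $R$ whenever the refits are bounded by $R$.

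\subsection{Asymptotic properties}

Since $\E(w_i\mid\bx_i)=1$, the expected information per observation is $I^*=\Omega/2$. The oracle variance and the variance in the selected model are
\[
\hat\sigma_j^2=\big(\{I^*_{S_{+j}}\}^{-1}\big)_{jj},\qquad
\tilde\sigma_j^2=\big(\{I^*_{A}\}^{-1}\big)_{jj}.
\]
Both lie in $[2/c_{\max},2/c_{\min}]$. Let $\pi_n=\Prob(S\not\subseteq\hat S)$ and $B^*=\min\{B,R\sqrt{M_n}\}$.
\begin{itemize}
\item[(C2)] (Rare splits) $\log B^*=o(n^\kappa)$.
\item[(C3)] (Sure screening) $\pi_n\min\{B^*,\Lambda\sqrt{dM_n}\}\to0$.
\end{itemize}

\begin{thm}\label{thm:main}
Assume (A1), (A2) and (C1)--(C3), and one of the following.
\begin{enumerate}
\item[(i)] $\Prob(\hat S\subseteq S)\to1$, with $j$ arbitrary.
\item[(ii)] Partial orthogonality holds, that is, $\bx_S$ is independent of $\bx_{S^c}$. If $j=1$, the inactive predictors are centered. If $j\notin S$, then $x_j$ is uncorrelated with the other inactive predictors.
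\item[(iii)] More generally, $\tilde\sigma_j^2-\hat\sigma_j^2\to0$ in probability.
\end{enumerate}
Then, as $n,B\to\infty$,
\begin{equation}\label{clt}
\frac{\sqrt{M_n}\,(\hat\beta_j-\beta_j^*)}{\hat\sigma_j}\xrightarrow{\ \mathcal{D}\ }\mathcal{N}(0,1).
\end{equation}
\end{thm}

The limit \eqref{clt} is the conclusion of Theorem~5 of \citet{he2024}, with the same centering and variance. Their growth conditions appear only in their proof (their Appendix~A.6), and compare with ours as follows.
\begin{itemize}
\item They treat the subjects as identically distributed and take $|\hat S|\le K_1n^{c_1}$ with $c_1<1/2$. For equal $T_i$, or just $\max_iT_i=O(M_n/n)$, this gives (C1) with $5\kappa=1-2c_1$.
\item Their last step uses a constant bound on the refits and needs $M_n\pi_n\to0$. With such a bound, the weaker condition $\sqrt{M_n}\,\pi_n\to0$ gives (C3). With no bound, (C3) still holds if $B\pi_n\to0$, or if $M_n\pi_n\to0$ and $\Lambda^2d=O(M_n)$.
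\item They assume that their Theorem~2 applies to each selection sample. Its model selection conclusion is (i), which covers every coefficient. Case (ii) covers procedures that only screen.
\item Condition (C2) has no counterpart in their proof. It holds if $B$ grows polynomially in $n$. It holds for every $B$ if $R$ and $M_n$ grow polynomially.
\end{itemize}

Read with no conditions beyond (A1), (A2), sure screening and partial orthogonality, the original statement is false. In fact, each of the following restrictions is needed in some form.

\begin{prop}\label{prop:ex}
Theorem~\ref{thm:main} becomes false, even under partial orthogonality and $\min_iT_i\to\infty$, after any one of these changes:
\begin{enumerate}
\item[(1)] the requirement for $j\notin S$ is deleted from (ii);
\item[(2)] $N$ is replaced by $n$ in (C1);
\item[(3)] (C2) is deleted, whether $R=1$ or $R=\infty$;
\item[(4)] for $R=\infty$, (C3) is replaced by $M_n\pi_n\to0$ and $\|\bbeta^*\|_\infty\le1$.
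\end{enumerate}
\end{prop}

\section{Discussion}\label{sec:disc}

The proof is short because the gradient is evaluated at an explicit linear statistic. The fitted values of that statistic are sums of independent terms, so a scalar tail bound controls them. Bounding the fitted values of the unknown minimizer by Cauchy--Schwarz instead would lose a factor $\sqrt d$. This is how the range $c_1<1/2$ is reached without higher moment conditions on linear forms in $\bx$.

We do not claim that the exponents in (C1) and (C2) are optimal. Like the original theorem, ours takes $\bgamma$ as known and makes no assertion about the jackknife variance estimator.

\appendix

\section{Proofs}\label{app:proof}

\subsection{Two standard inequalities}

\emph{Sampling without replacement} \citep[Theorems~1 and~4]{hoeffding1963}. Let $W$ be the sum of a simple random sample from a list of numbers in $[0,a]$, with $\E W=1$. Then
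\begin{equation}\label{hoeff}
\Prob(|W-1|\ge s)\le2e^{-s^2/(3a)},\qquad 0<s\le1 .
\end{equation}

\emph{Bernstein's inequality} \citep[Theorem~6.2]{tropp2012}. Let scalars $\xi_i$ and symmetric $m\times m$ matrices $Q_i$ be mutually independent. Suppose $\E(\xi_iQ_i)=0$, $\E e^{|\xi_i|/4}\le3$, $\|Q_i\|\le\nu$ and $\|\sum_i\E Q_i^2\|\le\nu^2$. Then
\begin{equation}\label{bern}
\Prob\Big(\Big\|\sum_i\xi_iQ_i\Big\|\ge s\nu\Big)\le2m\exp\Big(-\frac{s^2/2}{96+4s}\Big)\le 2me^{-s/200},\qquad s\ge1 .
\end{equation}
The moment hypothesis of the cited theorem holds because $\E(\pm\xi_iQ_i)^l\preceq\frac{l!}{2}(4\nu)^{l-2}\,96\,\E Q_i^2$ for $l\ge2$. We take $\xi_i=1$ or $\xi_i=\sqrt{T_i}\,\epsilon_i$. The latter is allowed because the chi-squared moment generating function gives $\E e^{\pm\xi_i/4}\le e^{1/8}$.

\subsection{Proof of Proposition~\ref{prop:single}}

\begin{proof}
Sums run over $i\in D$, and $n$ is large. Given $(D,\hat S)$, the variables $\bx_i,w_i$ with $i\in D$ are independent and keep their original laws. Under this conditioning, $\zeta_i=\Omega_A^{-1/2}\bx_{iA}$ satisfies $\E\zeta_i\zeta_i^\top=I$ and $\|\zeta_i\|^2\le Cd$. Put
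\[
H=\sum a_iw_i\zeta_i\zeta_i^\top,\qquad U=\sum a_i\epsilon_i\zeta_i,\qquad
\tau=n^\kappa\sqrt{d/N},\qquad r=n^\kappa\sqrt{d/M_n}\le\tau .
\]
By (C1), $\tau\sqrt d\to0$ and $\tau r\sqrt{M_n}\le Cn^{-\kappa/2}$. Define
\[
\mathcal{G}=\Big\{\|H-I\|\le\tau,\ \ \max_{k\in D}|\zeta_k^\top U|\le r\Big\}.
\]

\emph{Probability of $\mathcal{G}$.} The weights satisfy
\begin{equation}\label{weights}
a_i\le C/N,\qquad \sum a_i^2\le C/N,\qquad \sum a_i^2/T_i\le C/M_n .
\end{equation}
Write
\[
H-I=\Big(\sum a_i-1\Big)I+\sum a_i(\zeta_i\zeta_i^\top-I)+\sum a_i\epsilon_i\zeta_i\zeta_i^\top .
\]
Apply \eqref{hoeff} to the first term. Given $(D,\hat S)$, apply \eqref{bern} to the other two, with $Q_i=a_i(\zeta_i\zeta_i^\top-I)$ and $Q_i=a_iT_i^{-1/2}\zeta_i\zeta_i^\top$ respectively. In both cases $\|Q_i\|\le Cd/N$ and $\E Q_i^2\preceq Cd\,a_i^2I$, so we may take $\nu=C\sqrt{d/N}$.

For $\zeta_k^\top U$, condition also on $\zeta_k$ and use \eqref{bern} with the scalars $Q_i=a_iT_i^{-1/2}\zeta_k^\top\zeta_i$. For every $i$, including $k$, we have $Q_i^2\le Cd^2/(NM_n)\le Cd/M_n$. Also $\sum_{i\ne k}\E Q_i^2\le C\|\zeta_k\|^2/M_n$. So we may take $\nu=C\sqrt{d/M_n}$. A union bound gives $\Prob(\mathcal{G}^c)\le Cn\exp(-cn^\kappa)$, and decreasing $c$ absorbs the factor $Cn$.

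The rest of the proof is deterministic. On $\mathcal{G}$ we have $I/2\preceq H\preceq2I$. Let $e_1$ be the coordinate vector of the intercept. Then $v_0=\Omega_A^{1/2}e_1$ is a unit vector with $\zeta_i^\top v_0=1$. Therefore
\begin{equation}\label{basic}
\sum a_iw_i=v_0^\top Hv_0\le2,\qquad U^\top HU\le2r^2,\qquad \|U\|\le2r .
\end{equation}

\emph{Part (1).} If $S\subseteq A$, substitute $\theta=\Omega_A^{1/2}(\bbeta-\bbeta_A^*)$. Up to an additive constant, \eqref{loss} becomes the convex function $F(\theta)=\sum a_i(\zeta_i^\top\theta+w_ie^{-\zeta_i^\top\theta})$. With $\phi(u)=e^{-u}-1+u$,
\[
\nabla F(U)=(H-I)U-\sum a_iw_i\,\phi(\zeta_i^\top U)\,\zeta_i .
\]
We have $|\phi(u)|\le r|u|$ for $|u|\le r\le1$. By Cauchy--Schwarz, the inner product of the last sum with a unit vector $v$ is at most $r(U^\top HU)^{1/2}(v^\top Hv)^{1/2}\le2r^2$. Hence $\|\nabla F(U)\|\le4\tau r$.

On the ball $\|\theta-U\|\le20\tau r$ we have $|\zeta_i^\top\theta|\le r+C\sqrt d\,\tau r\le\log2$, so $\nabla^2F\succeq H/2\succeq I/4$. On its boundary,
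\[
(\theta-U)^\top\nabla F(\theta)\ge\tfrac14\|\theta-U\|^2-4\tau r\|\theta-U\|>0 .
\]
By convexity, every minimizer lies in the ball. Since $(\Omega_A^{-1/2}U)_j=L(A)$, this gives $|\tilde\beta_j-\beta_j^*-L(A)|\le C\tau r$ and $|\tilde\beta_j-\beta_j^*|\le Cr\le1$.

\emph{Part (2).} Now put $\theta=\Omega_A^{1/2}\tilde\bbeta_A$ and $u_i=\zeta_i^\top\theta$. The inequality $y+e^{-y}\ge|y|$ gives $u+e^{\mu-u}\ge|u|-2\Lambda$ whenever $|\mu|\le\Lambda$. By \eqref{basic}, the minimum of \eqref{loss} is therefore
\[
\sum a_iw_i\big(u_i+e^{\bx_i^\top\bbeta^*-u_i}\big)-U^\top\theta\ \ge\ \sum a_iw_i|u_i|-4\Lambda-2r\|\theta\| .
\]
This minimum is at most the value at $\bbeta=\Lambda e_1$, which is at most $\Lambda/\rho+2$. On the other hand,
\[
\tfrac12\|\theta\|^2\le\sum a_iw_iu_i^2\le C\sqrt d\,\|\theta\|\sum a_iw_i|u_i| .
\]
Thus $\|\theta\|\le C\sqrt d\,(\Lambda+r\|\theta\|)$. As $r\sqrt d\to0$, we get $|\tilde\beta_j|\le C\|\theta\|\le C\Lambda\sqrt d$. Finally, $c_{\min}\|\bbeta^*\|^2\le\E(\bx^\top\bbeta^*)^2\le\Lambda^2$.
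\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\psi=\psi_{S_{+j}}$, and note that (C3) implies $\pi_n\to0$. For a fixed set $A$, the function $\psi_A$ is the unique linear form in $\bx_A$ with $\E(\psi_Ax_k)=\one\{k=j\}$ for all $k\in A$. For $A\supseteq S_{+j}$, it follows that $2\E\psi_A^2=\tilde\sigma_j^2$ and $2\E(\psi_A\psi)=2\E\psi^2=\hat\sigma_j^2$. Hence
\begin{equation}\label{pyth}
2\,\E(\psi_A-\psi)^2=\tilde\sigma_j^2-\hat\sigma_j^2 .
\end{equation}

Both (i) and (ii) imply (iii). Under (i), $A=S_{+j}$ with probability tending to one. Under (ii), take $k\notin S_{+j}$. If $j\in S$, then $\E(\psi x_k)=\E\psi\,\E x_k=\one\{j=1\}\E x_k=0$. If $j\notin S$, then $\psi=(x_j-\E x_j)/\operatorname{Var}(x_j)$, and again $\E(\psi x_k)=0$. So $\psi_A=\psi$ whenever $A\supseteq S_{+j}$. We therefore assume (iii).

Let $\mathcal{G}_b$ and $L_b$ be the event and linear statistic for split $b$, and put
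\[
\mathcal{H}_b=\mathcal{G}_b\cap\{S\subseteq\hat S^b\},\qquad
\Delta_b=\sqrt{M_n}\,(\tilde\beta_j^b-\beta_j^*),\qquad
Z_b=\sqrt{M_n}\,L_b(S_{+j}).
\]
Truncation is inactive on $\mathcal{H}_b$ and never increases $|\Delta_b|$, so Proposition~\ref{prop:single} applies for every $R$.

\emph{Step 1: linearize.} By \eqref{weights}, $\E Z_b^2\le C$. Given $(D_b,\hat S^b)$ with $S\subseteq\hat S^b$, \eqref{weights} and \eqref{pyth} bound the second moment of $\sqrt{M_n}\,L_b(A)-Z_b$ by $C(\tilde\sigma_j^2-\hat\sigma_j^2)$. Proposition~\ref{prop:single}(1) and Cauchy--Schwarz give
\[
\E|\Delta_b\one_{\mathcal{H}_b}-Z_b|\le Cn^{-\kappa/2}+C\big(\E|\tilde\sigma_j^2-\hat\sigma_j^2|\big)^{1/2}+C\,\Prob(\mathcal{H}_b^c)^{1/2}.
\]
The right side does not depend on $b$. It tends to zero by (iii) and bounded convergence. By the triangle inequality, $B^{-1}\sum_b(\Delta_b\one_{\mathcal{H}_b}-Z_b)\to0$ in $L^1$.

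\emph{Step 2: average.} Let $V_i=T_i\epsilon_i\psi(\bx_i)/\sqrt{M_n}$. These variables are independent and centered, and their variances sum to $\hat\sigma_j^2$. Let $f_i$ be the fraction of splits with $i\in D_b$. Then $B^{-1}\sum_bZ_b=\sum_{i=1}^n(f_i/\rho)V_i$. The $f_i$ are independent of the data and $Bf_i$ is binomial$(B,\rho)$, so
\[
\E\Big(\frac1B\sum_bZ_b-\sum_{i=1}^nV_i\Big)^2=\frac{1-\rho}{\rho B}\,\hat\sigma_j^2\to0 .
\]
Since $\pi_n<1$ for large $n$, we have $|S_{+j}|\le d$, so $\psi^2\le Cd$ and $\E\psi^4\le Cd$. Also $\E(T_i\epsilon_i)^4=12T_i(T_i+4)\le60T_i^2$. Thus $\sum_i\E V_i^4\le Cd/N\to0$, and Lyapunov's theorem gives $\sum_iV_i/\hat\sigma_j\to\mathcal{N}(0,1)$.

\emph{Step 3: discard the remaining splits.} Suppose events $\mathcal{E}_b$ have probability at most $\pi$, and $|\Delta_b|\le K\le\infty$ on $\mathcal{E}_b$. The union bound and the triangle inequality give
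\[
\E\min\Big\{1,\Big|\frac1B\sum_b\Delta_b\one_{\mathcal{E}_b}\Big|\Big\}\le\pi\min\{B,K\}.
\]
For $\mathcal{E}_b=\mathcal{G}_b^c$, take $K=2R\sqrt{M_n}$. The bound is at most $2B^*\exp(-cn^\kappa)$, which tends to zero by (C2). For $\mathcal{E}_b=\mathcal{G}_b\setminus\mathcal{H}_b$, take $\pi=\pi_n$ and, by Proposition~\ref{prop:single}(2), $K=\sqrt{M_n}\min\{2R,C\Lambda\sqrt d\}$. The bound tends to zero by (C3).

The three steps give $\sqrt{M_n}(\hat\beta_j-\beta_j^*)=\sum_iV_i+o_p(1)$, which proves \eqref{clt}.
\end{proof}

\section{Counterexamples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Take $n$ even, $\rho=1/2$, $p=1$, $q=2n$ and $j=2$. Predictors not described are uniform on $[-1,1]$ and independent of everything else. Unless stated otherwise, $\bbeta^*=0$, $\hat S=S=\{1\}$, $T_i=B=n$ and $R=\infty$. If $A=\{1,2\}$ and $x_{i2}$ takes exactly the two values $\pm\eta$ on $D_b$, then
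\begin{equation}\label{two}
\tilde\beta_2^b=(2\eta)^{-1}\log(\bar z_+^b/\bar z_-^b),
\end{equation}
where $\bar z^b_\pm$ is the ratio $\sum z_i/\sum T_i$ over the corresponding group in $D_b$.

\medskip
(1) Let $x_2,x_3$ be symmetric signs with correlation $1/2$, and let $\hat S=\{1,3\}$. The proof of Theorem~\ref{thm:main} uses only that $S$ contains the intercept and the support, so it applies with $\{1,3\}$ in place of $S$. It gives $\sqrt{M_n}\hat\beta_2\to\mathcal{N}(0,8/3)$, whereas $\hat\sigma_2^2=2$.

\medskip
(2) Let $x_2$ be a symmetric sign and $T_1=n^3$. With probability tending to one, both signs occur in every $D_b$. Condition on such a design and such splits. Let $W$ be the sum of $z_i$ over all subjects with $x_{i2}\ne x_{12}$. It is chi-squared with at most $n^2$ degrees of freedom. It is independent of the ratios $z_i/W$ in that group and of the other group. By \eqref{two}, $\hat\beta_2$ is $\pm\frac12\log W$ plus an independent variable, so its density is at most $Cn$. Since $M_n\ge n^3$, we get $\Prob(\sqrt{M_n}|\hat\beta_2|\le1)\to0$.

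\medskip
(3) Let $x_2$ equal each of $\pm1$ with probability $1/6$ and each of $\pm\eta$ with probability $1/3$. Let $B=4^n$. Call a split flat if $|x_{i2}|=\eta$ throughout $D_b$. With probability tending to one, each of the groups $\{x_{i2}=\eta\}$, $\{x_{i2}=-\eta\}$ and $\{|x_{i2}|=1\}$ is nonempty and has fewer than $n/2$ members. Given such a design, the number of flat splits is binomial with success probability in $[2^{-n},1/2]$. It is thus positive with probability tending to $1$, and odd with probability tending to $1/2$.

Fix $n$ and let $\eta\to0$. The refits on splits that are not flat have finite limits, because their limiting designs have full rank. On flat splits \eqref{two} applies. The logarithms there, and their sum, have continuous laws by the argument in (2).

If $R=\infty$, a small enough $\eta=\eta_n$ therefore gives $\Prob(|\hat\beta_2|\ge1)\to1$. If $R=1$, first take a common value $T_i\ge B^4$ so large that the limits of the other refits sum to at most $1/4$ in absolute value, with probability tending to one. Then take $\eta_n$ small. Each flat split now contributes $\pm1$, so $|\hat\beta_2|\ge1/(2B)$ with probability at least $1/2-o(1)$. In both cases $\sqrt{M_n}\hat\beta_2$ is not tight.

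\medskip
(4) Let $k\asymp n^{0.45}$ be a power of two. Let $h_1,\dots,h_k$ be the rows of a Hadamard matrix whose first row and column consist of ones, and set
\[
h_0=(2h_1+h_2+\dots+h_k)/(k+1).
\]
Give each subject a label $g$, uniform on $\{0,\dots,k\}$. Let $v\in\{\pm1\}^k$ consist of ones if $g=0$, and otherwise be uniform among sign vectors with zero sum. Using $\sum_{g\ge1}h_gh_g^\top=kI$ and $\|h_0\|^2\le2$, the second moment matrix of $(h_g,v)$ is $I+O(k^{-1/2})$ in operator norm. Define
\[
x_1=1,\qquad x_2=h_{g2},\qquad x_l=h_{gl}-h_{g2}/\sqrt k\quad(3\le l\le k),\qquad (x_{k+1},\dots,x_{2k})=v .
\]
This change of coordinates and its inverse have norm at most $2$, so (A1) and (A2) hold. Give these $2k$ predictors coefficient $1$, and take $T_i=\lceil\log n\rceil$ and $B=n^2$. Independently on each split, let the selector return $\{1,\dots,k\}$ with probability $\pi_n=n^{-1.1}$, and $S$ otherwise. Then (C1), (C2) and (i) hold, and $M_n\pi_n\to0$.

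On a failed split, write the value of $\bx_A^\top(\tilde\bbeta_A-\bbeta_A^*)$ at label $g$ as $u_g=h_g^\top\delta$. The score equations are
\[
\sum_{g=0}^ks_gh_g=0,\qquad s_g=\nu_g(1-m_ge^{-u_g}).
\]
Here $\nu_g$ is $k+1$ times the proportion of label $g$ in $D_b$, and $m_g$ is the mean of $w_i$ in that group, multiplied by $e^k$ if $g=0$. By Chernoff bounds, with probability tending to one and uniformly over splits and labels, $\nu_g=1+o(1)$, $m_0=e^k(1+o(1))$, and $m_g=1+o(1)$ for $g\ge1$.

Linear independence of $h_1,\dots,h_k$ gives $s_2=\dots=s_k=s_1/2=-s_0/(k+1)$. Since $s_0<\nu_0$ and $s_1<\nu_1$, this common value lies in $[-o(1),1/2+o(1)]$. Hence $u_g=O(1)$ for $g\ge2$, and $u_0\ge k-O(\log k)$. The identity $(k+1)u_0=2u_1+\sum_{g\ge2}u_g$ then gives $u_1\ge k^2/3$. So every entry of $\delta=k^{-1}\sum_{g\ge1}u_gh_g$ is at least $k/4$, and
\[
\tilde\beta_2^b-\beta_2^*=\delta_2+k^{-1/2}\sum_{l\ge3}\delta_l\ge k^{3/2}/5 .
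\]
With probability tending to one, at least $B\pi_n/2$ splits fail. They contribute at least $c\sqrt n\,\pi_nk^{3/2}\asymp n^{0.075}$ to $\sqrt{M_n}(\hat\beta_2-\beta_2^*)$. The other splits contribute $O_p(1)$ by the proof of Theorem~\ref{thm:main}. Thus \eqref{clt} fails.
\end{proof}

\end{document}
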